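# Asymptotic Inference for Regression under Covariance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints on a regression vector that come from genetic covariances have the form $B\Sigma\beta=c$, where $\Sigma$ is the linkage disequilibrium (LD) matrix. They are known affine constraints only if $B\Sigma$ is known. We ask what they are worth when $B$ and $c$ are known but $\Sigma$ is seen only through the study and a finite genotype panel. For Gaussian designs under proportional asymptotics, we find the exact minimax risk and the efficiency bound for a small contrast, and we attain both with explicit estimators. Without a panel, the degrees-of-freedom gain of constrained least squares disappears from the variance, and its classical gain is discounted by one minus the heritability. For a variant outside the protein scores, covariances estimated in the panel are strictly more useful than their true values.

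**Keywords:** Constrained linear regression; Efficiency bound; Genetic covariance; Linkage disequilibrium; Minimax risk; Reference panel.

## 1 Introduction

### 1.1 Motivation

Sankaranarayanan et al. (2025) sharpen the estimation of $p$ genetic effects $\beta$ from $n$ individuals by imposing $q$ affine constraints $A\beta=c$. Their constrained least squares (CLS) estimator improves on ordinary least squares (OLS) in two ways. It removes the error in the constrained directions, as in classical theory. It also raises the residual degrees of freedom from $n-p$ to $n-p+q$, a high-dimensional effect that benefits every coefficient.

These constraints have a specific origin. The rows of a matrix $B$ are the effect vectors of $q$ proteins, $c$ lists the genetic covariances of the proteins with the trait, and $A=B\Sigma$. Treating $A$ as known therefore supplies of order $pq$ exact facts about the LD matrix, in addition to the $q$ numbers in $c$. In practice LD comes from a finite panel, which has 2050 individuals in their application. How much of the gain belongs to the genetic covariances, and how much to the LD information contained in $A$?

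To separate the two, we keep $B$ and $c$ exactly known and let $\Sigma$ be learned from the study and $N$ further genotypes. Our results are the following: (i) we determine the minimax risk for $\beta$ and the efficiency bound for small contrasts, with lower bounds that cover all estimators; (ii) we attain both bounds without knowledge of any variance component; (iii) we show that the gain vanishes as heritability tends to one, and that the boundary for $\sqrt n$-inference is $p=n+N$ whatever the value of $q$; (iv) we show that a noisy estimate of $c$ computed in the panel can outperform every procedure based on the true $c$.

### 1.2 Literature

In fixed dimension, efficient use of known population moments is well understood (Imbens and Lancaster, 1994; Chatterjee et al., 2016). That theory does not cover a number of moments proportional to $n$. Sankaranarayanan et al. (2025) cover this regime with $A$ known, and mention estimated constraints as future work.

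The cost of a finite LD panel has been studied for regression from marginal statistics. Li, Cai and Li (2022) obtain rates under sparsity, Frostig and Heller (2022) correct standard errors, and Su et al. (2024) compute the risks of particular regularized estimators.

For dense regression with unknown $\Sigma$ and no constraints, Dicker (2013) finds the best risk among linearly equivariant estimators, and Chen, Liu and Mukherjee (2024) give $\sqrt n$-inference for $p<n$. Lu (2026) shows that the minimax rate for a contrast is slower than $n^{-1/2}$ when $\lim p/n>1$. We know of no earlier sharp bound under proportionally many covariance constraints.

Several of our tools are borrowed. The working covariance in Section 3 is a two-level version of Zellner's (1986) $g$-prior. Our completion of the outcome vector resembles the linear step of orthogonal message passing (Ma and Ping, 2017), and we analyze it by the leave-one-out method (Silverstein and Bai, 1995). The triangular prior and its weights adapt the construction of Giri and Kiefer (1964) for multivariate tests. We also use the second-moment method for mixtures (Ingster and Suslina, 2003).

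### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle a,b\rangle_\Sigma=a^T\Sigma b$, and $\|a\|_\Sigma^2=\langle a,a\rangle_\Sigma$. The Wishart law in dimension $d$ with $k$ degrees of freedom is $W_d(k,I)$. "With high probability" means with probability tending to one. Parameters may depend on $n$, and in limiting formulas a convergent sequence stands for its limit.

### 1.4 Organization

Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 evaluates the bounds in an example, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Setup

Put $m=n+N$. The rows of $X\in\mathbb R^{m\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$, and
$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_m)\ \text{independent of }X,\qquad B\Sigma\beta=c. \tag{1}$$
We observe $X$ and $Ly$, where $L=[I_n\ \ 0]$ selects the study outcomes. The rank-$q$ matrix $B\in\mathbb R^{q\times p}$ and the vector $c$ are known, while $(\Sigma,\beta,\sigma^2)$ is unknown.

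We call $G=XB^T$ the *protein scores* and write $\Sigma_G=B\Sigma B^T$. Split the effect vector as
$$\beta^{(1)}=B^T\Sigma_G^{-1}c,\qquad \beta^{(2)}=\beta-\beta^{(1)},\qquad s_k=\|\beta^{(k)}\|_\Sigma^2 .$$
The constraint says that $X\beta^{(2)}$ is independent of $G$. The trait has variance $\sigma_y^2=\sigma^2+s_1+s_2$, and the heritability due to the $p$ variants is $h^2=1-\sigma^2/\sigma_y^2$. For a contrast $v^T\beta$, put
$$\kappa=v^T\Sigma^{-1}v,\qquad \kappa_1=v^TB^T\Sigma_G^{-1}Bv,\qquad \kappa_2=\kappa-\kappa_1\ge0 .$$
The coefficient of a variant that enters no score has $Bv=0$, and hence $\kappa_1=0$.

Let $p/n\to\alpha$ and $q/p\to\gamma$. Our benchmarks are the limiting risks $R$ in the loss $\|\cdot\|_\Sigma^2$ and the asymptotic variances $V$ of OLS and of CLS with $A$ known. By Corollary 1 (after whitening) and Proposition 2 of Sankaranarayanan et al. (2025), they are
$$R_{\rm OLS}=\frac{\sigma^2\alpha}{1-\alpha},\quad V_{\rm OLS}=\frac{\sigma^2\kappa}{1-\alpha},\quad R_{\rm CLS}=\frac{\sigma^2(1-\gamma)\alpha}{1-(1-\gamma)\alpha},\quad V_{\rm CLS}=\frac{\sigma^2\kappa_2}{1-(1-\gamma)\alpha}.$$
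Since CLS is least squares in $p-q$ coordinates, it requires only $(1-\gamma)\alpha<1$.

## 3 Methods

Assume $p<m$. Let $P_1$ and $P_1+P_2$ be the orthogonal projectors onto the column spaces of $G$ and $X$, and let $P_0=I-P_1-P_2$. Their ranks are $d_0=m-p$, $d_1=q$ and $d_2=p-q$. Define
$$\omega_0=\sigma^2,\qquad \omega_1=\sigma_y^2,\qquad \omega_2=\sigma^2+\frac{m-q}{p-q}\,s_2 .$$
Let $\lambda\ge0$ be the unique solution of
$$\sum_{k=0}^2\frac{d_k\omega_k}{\omega_k+\lambda}=n, \tag{2}$$
and put
$$a_k=\frac1{\omega_k+\lambda},\qquad D=\sum_{k=0}^2d_ka_k,\qquad \rho=\frac{\sigma^2+\lambda}{\sigma_y^2+\lambda}.$$
Equation (2) is equivalent to $\lambda D=N$. We estimate all these quantities by plugging in
$$\hat\sigma_y^2=\frac{\|Ly\|^2}{n},\qquad \hat s_1=(m-q)\,c^T(G^TG)^{-1}c,\qquad \hat\sigma^2=\frac{m^2\|P_0L^TLy\|^2}{n^2(m-p)}-\frac Nn\hat\sigma_y^2,$$
and $\hat s_2=\hat\sigma_y^2-\hat\sigma^2-\hat s_1$. A nonpositive $\hat\sigma^2$ or $\hat s_2$ is replaced by $1$.

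### 3.1 No Reference Panel ($N=0$)

Here $\lambda=0$ and $\rho=1-h^2$. With $\tilde y=y$, form
$$\hat\beta_{\rm LS}=(X^TX)^{-1}X^T\tilde y,\qquad \hat\beta_G=B^T(G^TG)^{-1}G^T\tilde y,\qquad \hat\beta_c=(m-q)B^T(G^TG)^{-1}c .$$
For inference we use the *discounted CLS estimator*
$$\hat\beta_{\rm DC}=\hat\beta_{\rm LS}-\hat\rho\,(\hat\beta_G-\hat\beta_c). \tag{3}$$
With $\hat\rho=1$, this would be CLS under the empirical constraint $B(X^TX/m)\beta=(1-q/m)c$. For estimating the whole vector we use the *shrinkage estimator*
$$\hat\beta_{\rm S}=\hat D^{-1}\left\{(m-p)(\hat a_0-\hat a_2)\hat\beta_{\rm LS}+(m-q)(\hat a_2-\hat a_1)\hat\beta_G+(m-q)\hat a_1\hat\beta_c\right\}. \tag{4}$$

### 3.2 Finite Reference Panel ($N>0$)

Let $\Omega=\sum_k\omega_kP_k$ and $H=L^T(L\Omega L^T)^{-1}L$. We complete the outcome vector by
$$\tilde y=X\hat\beta_c+(\hat\Omega+\hat\lambda I)\hat H\,(y-X\hat\beta_c), \tag{5}$$
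which depends on $y$ only through $Ly$. We then apply (3) and (4) to this $\tilde y$. The proofs show that it behaves like $m$ observed outcomes with noise variance $\sigma^2+\lambda$.

## 4 Properties of Estimators

We work under model (1) and the following assumptions.

**Assumption 1.** (Dimensions) $p/n\to\alpha>0$, $q\ge2$ and $q/p\to\gamma\in[0,1)$. Either $N=0$, in which case $\nu=0$, or $N/n\to\nu\in(0,\infty)$. Finally, $\alpha<1+\nu$.

**Assumption 2.** (Variance Components) The sequences $\sigma^2,s_1,s_2$ converge, and the limits of $\sigma^2$ and $s_2$ are positive.

**Assumption 3.** (Small Contrast) The sequences $\kappa_1,\kappa_2$ converge, $\lim\kappa>0$, $v^T\beta\to0$ and $v^T\beta^{(1)}\to0$.

**Remark:** Bounded $q$ and $p>n$ are both allowed. Smallness is the typical case for a coordinate. If the spectrum of $\Sigma$ is bounded away from $0$ and $\infty$, then $\|\beta\|$ and $\|\beta^{(1)}\|$ are bounded, so all but $O(\sqrt p)$ of their coordinates are below $p^{-1/4}$ in size.

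The lower bounds are local. Fix a centre $(\Sigma_0,\beta_0,\sigma_0^2)$ satisfying (1) and the assumptions. Let $\Theta_n(\delta,C)$ consist of all $(\Sigma,\beta,\sigma^2)$ such that
$$B\Sigma\beta=c,\qquad C^{-1}\Sigma_0\preceq\Sigma\preceq C\Sigma_0,$$
and $\sigma^2,s_1,s_2$ are within $\delta$ of their values at the centre. The subset $\Theta_n^v(\delta,C)$ requires the same of $\kappa_1,\kappa_2,v^T\beta$ and $v^T\beta^{(1)}$. Competing estimators may know the centre, and the bounds are evaluated there.

### 4.1 Optimal Estimation and Inference

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$R^*=\lim_{n\to\infty}\left(\frac nD-\sigma^2\right).$$

*(a) $\|\hat\beta_{\rm S}-\beta\|_\Sigma^2\to R^*$ in probability.*

*(b) For every $\delta>0$ there is $C<\infty$ such that every sequence of estimators $\check\beta$ satisfies*
$$\sup_{\Theta_n(\delta,C)}\mathbb P\left(\|\check\beta-\beta\|_\Sigma^2\ge R^*-\delta\right)\to1 .$$

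**Theorem 2.** *Under Assumptions 1–3, let*
$$V^*=\lim_{n\to\infty}\ n(\sigma^2+\lambda)\left(\frac{\kappa}{m-p}-\frac{\rho\,\kappa_1}{m-q}\right).$$

*(a) $\sqrt n\,v^T(\hat\beta_{\rm DC}-\beta)\xrightarrow{d}\mathcal N(0,V^*)$.*

*(b) Suppose the centre has $v^T\beta_0^{(1)}=0$. For every $\delta>0$ and every bounded, continuous, nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_{\Theta_n^v(\delta,C)}\mathbb E\,\ell\left(\sqrt n\,|\check\psi-v^T\beta|\right)\ \ge\ \mathbb E\,\ell\left(|\mathcal N(0,V^*)|\right),$$
*where the infimum is over all estimators.*

**Remark:** Parts (a) hold along every admissible sequence, with no condition on the spectrum of $\Sigma$. They therefore hold uniformly over the respective neighbourhoods with $C=\infty$ and $\delta=\delta_n\to0$. The statistics $(m-p)v^T(X^TX)^{-1}v$ and $(m-q)v^TB^T(G^TG)^{-1}Bv$ are consistent for $\kappa$ and $\kappa_1$. Plugging them into $V^*$ gives valid Wald intervals.

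### 4.2 The Value of the Constraints

**Corollary 1.** *In the setting of Theorems 1 and 2, the following hold.*

*(a) If $N=0$, then*
$$V^*=V_{\rm OLS}-(1-h^2)\frac{\sigma^2\kappa_1}{1-\gamma\alpha},\qquad \frac{\sigma^2}{\sigma^2+R^*}=1-\alpha+(1-h^2)\gamma\alpha+(1-\gamma)\alpha\frac{\sigma^2}{\omega_2}.$$

*(b) If $\nu<\gamma\alpha$, then $V^*>V_{\rm CLS}$.*

*(c) If $\alpha<1$ and $s_2\to\infty$ with the other limits fixed, then $V^*\to V_{\rm OLS}$ and $R^*\to R_{\rm OLS}$.*

*(d) If Assumption 1 holds with $\alpha\ge1+\nu$ instead, then the left side in Theorem 2(b) equals $\sup\ell$. Thus no estimator is $\sqrt n$-consistent uniformly in $\Sigma$, even if $(1-\gamma)\alpha<1$.*

Part (a) answers the question of Section 1.1 when there is no panel. For a variant outside the scores, CLS reduces the variance by the factor $(n-p)/(n-p+q)$, whereas $V^*=V_{\rm OLS}$. That gain is due entirely to knowledge of LD.

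For the whole vector, $\sigma^2/(\sigma^2+R)$ equals $1-\alpha$ for OLS and $1-\alpha+\gamma\alpha$ for CLS. On this scale the constraints enter with weight $1-h^2$. The last term in (a) comes from shrinkage, and at $\gamma=0$ it yields the James–Stein risk of Dicker (2013).

The lost gain can be recovered from a less accurate input. Suppose that the panel was phenotyped, and that in place of $c$ we receive
$$\hat c=N^{-1}\sum_{i>n}BX_iy_i,$$
where $X_i^T$ is the $i$th row of $X$.

**Proposition 1.** *Under Assumptions 1–3 with $\nu>\gamma\alpha$, let $\lambda'$ solve (2) with the term $k=1$ deleted. There is an estimator $\hat\beta_{\rm E}$, using $\hat c$ but not $c$, with $\sqrt n\,v^T(\hat\beta_{\rm E}-\beta)\xrightarrow{d}\mathcal N(0,V')$, where*
$$V'=\lim_{n\to\infty}n\left(\frac{(\sigma^2+\lambda')\kappa}{m-p}-\frac{\lambda'\kappa_1}{m-q}\right).$$
*If $Bv=0$ and $\gamma>0$, then $V'<V^*$. If in addition $(1-\gamma)\alpha<1$, then $V'<V_{\rm CLS}$.*

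**Remark:** The sampling error of $\hat c$ shares the LD fluctuation of the panel, which the true $c$ cannot reveal. The conclusion resembles the paradox of estimated nuisance parameters (Henmi and Eguchi, 2004). Here the comparison is with every procedure that uses the true value.

## 5 Numerical Illustration

We take $n=200$, $p=100$ and $q=50$, one of the dimension settings simulated by Sankaranarayanan et al. (2025). We set $\sigma^2=\kappa=1$ and $s_1=s_2=2$, so that $h^2=0.8$. The table evaluates the asymptotic formulas and is not a simulation.

| Procedure | Risk | Variance, $\kappa_1=0$ | Variance, $\kappa_1=1/2$ |
|---|---|---|---|
| OLS | 1.00 | 2.00 | 2.00 |
| Optimal, $N=0$ | 0.71 | 2.00 | 1.87 |
| Optimal, $N=200$ | 0.57 | 1.71 | 1.43 |
| Optimal, $N=1000$ | 0.42 | 1.47 | 1.00 |
| CLS with $A$ known | 0.33 | 1.33 | 0.67 |

Even a panel five times the size of the study does not reach the CLS benchmarks. With $\hat c$ in place of $c$ and $\kappa_1=0$, Proposition 1 gives variance $1.31$ already at $N=200$.

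## 6 Discussion

Genetic covariances are worth considerably less than the affine constraints they induce when heritability is high or the panel is small. Whenever $V^*>V_{\rm CLS}$, standard errors computed as if $A$ were known are too small for any estimator based on $B$, $c$ and the data, in the local minimax sense. Proposition 1 suggests reporting covariances and genotypes from the same cohort.

Our results have three limitations. The proofs use Gaussian designs and errors. The efficiency bound concerns small contrasts, and we have not determined it for effects of order one. The lower bounds are sharp as $C\to\infty$, so accurate prior knowledge of LD may permit improvement. Error in $B$, and error in $c$ that is independent of the panel, remain to be studied.

## A Proof of Results

We use the following standard facts.

- **(F1)** For $d\le k$, the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010).
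- **(F2)** If $S\sim W_d(k,I)$ and $\|u\|=1$, then $1/(u^TS^{-1}u)\sim\chi^2_{k-d+1}$ (Muirhead, 1982). For $k>d+3$, $\mathbb E\operatorname{Tr}S^{-2}=d(k-1)/\{(k-d)(k-d-1)(k-d-3)\}$ (von Rosen, 1988). If $k$ and $k-d$ are of order $n$, it follows that $\operatorname{Tr}S^{-1}=d/(k-d)+o_{\mathbb P}(1)$ and $\mathbb E\operatorname{Tr}S^{-2}=O(1/n)$.
- **(F3)** For standard Gaussian $z$ and symmetric $M$, the form $z^TMz$ has mean $\operatorname{Tr}M$ and variance $2\operatorname{Tr}M^2$.
- **(F4)** For centred Gaussian $z$ and fixed $a$, $\|z+a\|$ is stochastically at least $\|z\|$ (Anderson, 1955).
- **(F5)** For any event $\mathcal E$, $\mathbb P(\mathcal E)\le\{\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log2\}/\log\{1/\tilde{\mathbb P}(\mathcal E)\}$. So if the divergence is bounded, events of vanishing $\tilde{\mathbb P}$-probability have vanishing $\mathbb P$-probability.

For orthogonal $O$, the pair $(OX,Oy)$ has the law of $(X,y)$. Applying our estimators to it is the same as replacing $L$ by $LO$. In Sections A.1–A.4 we therefore take $L$ to have uniformly random orthonormal rows, independent of $(X,y)$.

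### A.1 Preliminary Estimates

Put $r=y-X\hat\beta_c$ and $\eta_c=\hat\beta_c-\beta^{(1)}$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) $\|P_kr\|^2=d_k\omega_k+O_{\mathbb P}(\sqrt n)$ and $\hat\omega_k-\omega_k=O_{\mathbb P}(n^{-1/2})$.*

*(ii) $\|\eta_c\|_\Sigma^2=s_1q/(m-q)+o_{\mathbb P}(1)$, $\langle\eta_c,\beta^{(1)}\rangle_\Sigma=o_{\mathbb P}(1)$ and $\langle\eta_c,\beta^{(2)}\rangle_\Sigma=0$.*

*(iii) $v^T\eta_c=O_{\mathbb P}(\sqrt{\kappa_1/n})$. Under Assumption 3, $\sqrt{m-q}\,v^T\eta_c\xrightarrow{d}\mathcal N(0,s_1\kappa_1)$.*

*Proof.* (i) The vector $f=X\beta^{(2)}+\epsilon$ is $\mathcal N(0,(\sigma^2+s_2)I)$ and independent of $G$. We have
$$P_0r=P_0\epsilon,\qquad (P_0+P_2)r=(I-P_1)f,\qquad P_1r=P_1f-X\eta_c .$$
By (F2), $\hat s_1$ is distributed as $(m-q)s_1/\chi^2_{m-q+1}$. The vector $X\eta_c$ is a function of $G$, and
$$\|X\eta_c\|^2=\|X\beta^{(1)}\|^2-2(m-q)s_1+(m-q)\hat s_1=qs_1+O_{\mathbb P}(\sqrt n).$$
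The three norms now follow from (F3).

For $N>0$, write $L^TLy=\mathsf by+\sqrt{\mathsf b(1-\mathsf b)}\,\|y\|u$. Given $(X,y)$, the variable $\mathsf b$ is $\mathrm{Beta}(n/2,N/2)$ and $u$ is a uniform unit vector orthogonal to $y$. Hence $u^TP_0u=d_0/m+O_{\mathbb P}(n^{-1/2})$ and $u^TP_0y=O_{\mathbb P}(1)$, so
$$\|P_0L^TLy\|^2=d_0\,m^{-2}(n^2\sigma^2+nN\sigma_y^2)+O_{\mathbb P}(\sqrt n).$$
This also holds for $N=0$. Thus $\hat\sigma^2$, $\hat\sigma_y^2$ and $\hat s_1$ are $\sqrt n$-consistent.

(ii) and (iii). Let $S=\Sigma_G^{-1/2}G^TG\Sigma_G^{-1/2}\sim W_q(m,I)$, and rotate $\mathbb R^q$ so that $\Sigma_G^{-1/2}c=\sqrt{s_1}e_1$. The map $x\mapsto B^T\Sigma_G^{-1/2}x$ is an isometry into $(\mathbb R^p,\|\cdot\|_\Sigma)$, and its range is orthogonal to $\beta^{(2)}$. It sends $\sqrt{s_1}\{(m-q)S^{-1}e_1-e_1\}$ to $\eta_c$. Block inversion gives
$$(m-q)S^{-1}e_1=\{1+O_{\mathbb P}(n^{-1/2})\}\,(1,-w^T)^T,\qquad w=S_{22}^{-1}S_{21},$$
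where $w\mid S_{22}\sim\mathcal N(0,S_{22}^{-1})$. Part (ii) follows from (F2) and (F3).

Write $\Sigma_G^{-1/2}Bv=(b_1,b_2^T)^T$, so that $\sqrt{s_1}b_1=v^T\beta^{(1)}$ and $b_1^2+\|b_2\|^2=\kappa_1$. Then
$$v^T\eta_c=O_{\mathbb P}(n^{-1/2})\sqrt{s_1}\,b_1-\{1+o_{\mathbb P}(1)\}\sqrt{s_1}\,b_2^Tw,$$
and (F2) gives (iii). ∎

### A.2 Completion of the Outcome Vector

Put $\Delta(\omega)=\{(\Omega+\lambda I)H-I\}r$, viewing $\Omega,\lambda,H$ as functions of $\omega=(\omega_k)$. Then $\tilde y=y+\Delta(\hat\omega)$. If $N=0$, then $\Delta=0$ and $H=\Omega^{-1}$, and the conclusions below are trivial.

**Lemma 2.** *Let $\lim m/n\in(1,\infty)$, and let the row space of $L$ be a uniform $n$-dimensional subspace. Let the $P_k$ be deterministic orthogonal projectors of ranks $d_k$ summing to $I_m$, and let the $\omega_k$ have positive limits. Let $r$ be deterministic with $\|P_kr\|^2=d_k\omega_k+o(n)$.*

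*(i) $\operatorname{Tr}(P_kH)=d_ka_k+O_{\mathbb P}(\sqrt n)$.*

*(ii) On an enlarged probability space there is $z\sim\mathcal N(0,I_m)$ with $\|\Delta(\omega)-\sqrt\lambda z\|=o_{\mathbb P}(\sqrt n)$.*

*(iii) Let $U$ have one or two orthonormal columns, each in the range of some $P_k$, with $U^Tr=o(\sqrt n)$. Then $U^T\Delta(\omega)\xrightarrow{d}\mathcal N(0,\lambda I)$.*

*(iv) For fixed $M$, uniformly over $\|\omega'-\omega\|\le M/\sqrt n$, we have $\|\Delta(\omega')-\Delta(\omega)\|=O(1)$ and $U^T\{\Delta(\omega')-\Delta(\omega)\}=o_{\mathbb P}(1)$.*

*Proof.* The matrix $H$ depends only on the row space of $L$. We may therefore take $L$ to be standard Gaussian, with columns $g_i$ in a basis where $\Omega=\operatorname{diag}(\omega_{(i)})$ and the $P_k$ are diagonal. Since $\Omega^{1/2}H\Omega^{1/2}$ is a projector of rank $n$,
$$H\Omega H=H,\qquad \operatorname{Tr}(\Omega H)=n,\qquad \|H\|\le1/\min_k\omega_k .$$
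Put $K=L\Omega L^T=\sum_i\omega_{(i)}g_ig_i^T$ and $t=\operatorname{Tr}K^{-1}$.

(i) Let $K_-$ be $K$ with one or two summands removed. By (F2), $\mathbb E\operatorname{Tr}K_-^{-2}=O(1/n)$. Also $0\le\operatorname{Tr}K_-^{-1}-t\le2\|K_-^{-1}\|$. By (F3), $t_i=g_i^TK_{-i}^{-1}g_i$ then satisfies $\mathbb E|t_i-t|=O(n^{-1/2})$ uniformly in $i$. As $H_{ii}=t_i/(1+\omega_{(i)}t_i)$,
$$\operatorname{Tr}(P_kH)=\frac{d_kt}{1+\omega_kt}+O_{\mathbb P}(\sqrt n).$$
Comparing $\operatorname{Tr}(\Omega H)=n$ with (2) gives $t=1/\lambda+O_{\mathbb P}(n^{-1/2})$, which proves (i).

(ii) We first show that
$$\|K^{-1}Lr\|^2=\lambda^{-1}+o_{\mathbb P}(1),\qquad \|P_k\Delta\|^2=d_k\lambda+o_{\mathbb P}(n),\qquad r^TP_k\Delta=o_{\mathbb P}(n). \tag{6}$$
The laws of the left sides depend on $r$ only through the norms $\|P_kr\|$. We may thus obtain $r$ by rescaling the blocks of an independent $r^*\sim\mathcal N(0,\Omega)$, so that $\|r-r^*\|=o_{\mathbb P}(\sqrt n)$. Since $\|K^{-1}L\|=O_{\mathbb P}(n^{-1/2})$, it suffices to prove (6) for $r^*$. Given $L$, the three means are
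$$t,\qquad (\lambda^2-\omega_k^2)\operatorname{Tr}(P_kH)+d_k\omega_k,\qquad \omega_k\{(\omega_k+\lambda)\operatorname{Tr}(P_kH)-d_k\}.$$
Part (i) and (F3) now give (6).

The law of $\Delta$ is invariant under orthogonal maps that commute with the $P_k$ and fix $r$. So the components of the $P_k\Delta$ orthogonal to $P_kr$ have independent uniform directions. Give these directions independent chi-distributed lengths, and add independent standard normal components along the nonzero $P_kr$. The result is a standard Gaussian vector $z$, and (6) proves (ii).

(iii) Take the columns of $U$ as basis vectors. Put $g=LU$ and $\Omega_U=U^T\Omega U$, and let a minus sign denote deletion of these coordinates. With $T=g^TK_-^{-1}g$ and $w=K_-^{-1}L_-r_-$, the identity $g^TK^{-1}=(I+T\Omega_U)^{-1}g^TK_-^{-1}$ gives
$$U^T\Delta=(\Omega_U+\lambda I)(I+T\Omega_U)^{-1}(TU^Tr+g^Tw)-U^Tr .$$
As in (i), $T=\lambda^{-1}I+O_{\mathbb P}(n^{-1/2})$. Therefore
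$$U^T\Delta=O_{\mathbb P}(n^{-1/2}\|U^Tr\|)+\{\lambda I+o_{\mathbb P}(1)\}\,g^Tw. \tag{7}$$
Here $g$ is independent of $w$, and (6) in the reduced dimension gives $\|w\|^2\to1/\lambda$ in probability. This proves (iii).

(iv) We have $\partial H/\partial\omega_k=-HP_kH$, and $\lambda$ is smooth in $\omega$ uniformly in $n$. So $n^{-1/2}\Delta(\cdot)$ has deterministically bounded first and second derivatives near $\omega$. This gives the first claim.

Let $\Phi=n^{-1/2}U^T\Delta$. Equation (7) also holds at any fixed small displacement of $\omega$, with $\|w\|=O_{\mathbb P}(1)$, so $\Phi=o_{\mathbb P}(1)$ there. For every small $\delta>0$,
$$\|\partial_k\Phi(\omega)\|\le\delta^{-1}\|\Phi(\omega+\delta e_k)-\Phi(\omega)\|+O(\delta).$$
Hence $\partial_k\Phi(\omega)=o_{\mathbb P}(1)$, and a second-order Taylor expansion gives the second claim. ∎

By Lemma 1(i) and a subsequence argument, Lemma 2 applies conditionally on $(X,y)$. The vector $z$ is then independent of $(X,y)$, and part (iv) allows us to replace $\Delta(\hat\omega)$ by $\Delta(\omega)$.

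### A.3 Risk of $\hat\beta_{\rm S}$ (Proof of Theorem 1(a))

By (F1), the maps from $\tilde y$ to $\hat\beta_{\rm LS}$ and $\hat\beta_G$ have norm $O_{\mathbb P}(n^{-1/2})$ into $\|\cdot\|_\Sigma$. By Lemmas 1 and 2, we may therefore use the true weights in (4) and take $\tilde y=X\beta+\tilde\epsilon$. Here $\tilde\epsilon\sim\mathcal N(0,\tau I)$ is independent of $X$, and $\tau=\sigma^2+\lambda$. Put
$$\eta_G=B^T(G^TG)^{-1}G^TX\beta^{(2)},\qquad \eta_k=(X^TX)^{-1}X^TP_k\tilde\epsilon\quad(k=1,2).$$
Then $\hat\beta_{\rm LS}=\beta+\eta_1+\eta_2$ and $\hat\beta_G=\beta^{(1)}+\eta_G+\eta_1$. Consequently
$$\begin{aligned}D(\hat\beta_{\rm S}-\beta)={}&-qa_1\beta^{(1)}+(m-q)a_1\eta_c\\&-\{qa_1+(m-q)a_2\}\beta^{(2)}+(m-q)(a_2-a_1)\eta_G\\&+(D-ma_1)\eta_1+d_0(a_0-a_2)\eta_2 .\end{aligned}$$

Given $G$, the vector $\Sigma^{1/2}\eta_G$ is centred Gaussian. Given $X$, the vectors $\Sigma^{1/2}\eta_1$ and $\Sigma^{1/2}\eta_2$ are independent and centred Gaussian. All three covariances have norm $O_{\mathbb P}(1/n)$. Together with Lemma 1(ii), this shows that the six vectors in the display have pairwise $\Sigma$-inner products $o_{\mathbb P}(1)$. By (F2) and (F3), up to $o_{\mathbb P}(1)$,
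$$\|\eta_G\|_\Sigma^2=\frac{s_2q}{m-q},\qquad \|\eta_1\|_\Sigma^2=\frac{\tau q}{m-q},\qquad \|\eta_2\|_\Sigma^2=\frac{\tau p}{m-p}-\frac{\tau q}{m-q}=\frac{\tau md_2}{d_0(m-q)} .$$
The three lines of the decomposition thus contribute, up to $o_{\mathbb P}(n^2)$,
$$ms_1qa_1^2,\qquad ms_2\{qa_1^2+(m-q)a_2^2\},\qquad \tau\Big(m\sum_kd_ka_k^2-D^2\Big).$$
Their sum is $m\sum_kd_k(\omega_k+\lambda)a_k^2-\tau D^2=mD-\tau D^2$. Since $\lambda D=N$, the loss is $m/D-\tau+o_{\mathbb P}(1)=n/D-\sigma^2+o_{\mathbb P}(1)$. ∎

### A.4 Asymptotic Normality (Proofs of Theorem 2(a) and Proposition 1)

Let $\xi=X(X^TX)^{-1}v$ and $\xi_k=P_k\xi$, so that $\xi_1=G(G^TG)^{-1}Bv$. By (F2),
$$\|\xi\|^2\overset{d}{=}\kappa/\chi^2_{m-p+1},\qquad \|\xi_1\|^2\overset{d}{=}\kappa_1/\chi^2_{m-q+1}.$$
In particular, $n\|\xi_2\|^2$ has a positive limit. From (3),
$$v^T(\hat\beta_{\rm DC}-\beta)=\hat\rho\,v^T\eta_c-\hat\rho\,\xi_1^TX\beta^{(2)}+\{(1-\hat\rho)\xi_1+\xi_2\}^T\{\epsilon+\Delta(\hat\omega)\}. \tag{8}$$
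Lemma 1(iii) and Assumption 3 give
$$\xi_1^Tr=\xi_1^Tf-v^T\eta_c=O_{\mathbb P}(\|\xi_1\|),\qquad \xi^Tr=v^T\beta+\xi^T\epsilon-v^T\hat\beta_c=o_{\mathbb P}(1).$$
So Lemma 2(iii) and (iv) apply to the directions of $\xi_1$ and $\xi_2$, omitting $\xi_1$ if it is zero. We may then replace $\hat\rho$ and $\hat\omega$ by $\rho$ and $\omega$ in (8).

The first term of (8) is a function of $G$ and is asymptotically normal by Lemma 1(iii). The second is normal given $G$. The term in $\epsilon$ is normal given $X$, and the term in $\Delta$ is asymptotically normal given $(X,y)$. After scaling by $\sqrt n$, all four variances have deterministic limits. Successive conditioning in the characteristic function gives a normal limit with variance
$$\lim n\left[\frac{\tau\kappa}{m-p}+\frac{\kappa_1}{m-q}\left\{\rho^2(s_1+s_2)+\tau(1-\rho)^2-\tau\right\}\right].$$
As $\rho=\tau/(\tau+s_1+s_2)$, the braces equal $-\rho\tau$. This proves Theorem 2(a).

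For Proposition 1, the vector $G^Ty=G^TL^TLy+N\hat c$ is observed, and so are $P_1y$ and $L(I-P_1)y$. Replace $\hat s_1$ by $(\|P_1y\|^2-q\hat\sigma_y^2)/(m-q)$, which is $\sqrt n$-consistent by (F3).

Apply the construction of Section A.2 within the range of $I-P_1$, with projectors $P_0,P_2$ and vector $r'=(I-P_1)y$. This space has dimension $m-q$, with $\lim(m-q)/n>1$, and its version of (2) is solved by $\lambda'$. The resulting vector $r'+\Delta'(\hat\omega)$ is computable from the data. Set
$$\hat\beta_{\rm E}=(X^TX)^{-1}X^T\{P_1y+r'+\Delta'(\hat\omega)\}.$$
Then $v^T(\hat\beta_{\rm E}-\beta)=\xi^T\epsilon+\xi_2^T\Delta'(\hat\omega)$. Since $P_kr'=P_kr$ for $k=0,2$, the preceding argument gives a normal limit with variance $\lim n(\sigma^2\|\xi\|^2+\lambda'\|\xi_2\|^2)=V'$.

If $\gamma>0$, the term deleted from (2) is of order $n$, so $\lim\lambda'<\lim\lambda$. This gives $V'<V^*$ when $\kappa_1=0$. Finally,
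$$\frac{d_0\sigma^2}{\sigma^2+\lambda'}=n-d_2+\frac{d_2\lambda'}{\omega_2+\lambda'},$$
and the last term is of order $n$. This gives $V'<V_{\rm CLS}$. ∎

### A.5 A Least Favourable Prior

The lower bounds take three steps:

- We construct a prior that satisfies the constraint exactly.
- We compare the conditional law of the signal with a Gaussian law.
- We read off the two bounds from that Gaussian law in Sections A.6 and A.7.

From here on, $\sigma^2,s_k,\kappa_k,\omega_k,a_k$ denote values at the centre.

**Coordinates.** Choose a $\Sigma_0$-orthonormal basis of $\mathbb R^p$ in which $q$ vectors span the row space of $B$. Because $v^T\beta_0^{(1)}=0$, we can choose distinct $u_c,u_1$ among these $q$ vectors, and $u_2$ among the others, so that
$$\beta_0^{(1)}=\sqrt{s_1}\,u_c,\qquad \Sigma_0^{-1}v=\sqrt{\kappa_1}\,u_1+\sqrt{\kappa_2}\,u_2 .$$
For Theorem 1 only the first equation is needed.

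Use the columns $Xu$, for $u$ in this basis, as covariates. Write $x_c,w_1,w_2$ for those belonging to $u_c,u_1,u_2$. The constraint now says that the outcome has covariance $\sqrt{s_1}$ with the score $x_c$ and covariance zero with the other $q-1$ scores. The contrast is $\sqrt{\kappa_1}$ times the coefficient of $w_1$ plus $\sqrt{\kappa_2}$ times that of $w_2$.

Let $X^{(0)}$ hold the $q-2$ remaining scores. Fix an integer $J$, and divide the other $p-q-1$ columns into blocks $X^{(1)},\dots,X^{(J)}$ whose sizes $p_k$ differ by at most one. For $1\le k\le J+1$, let $X_{<k}=[X^{(0)},\dots,X^{(k-1)}]$, with $j_k$ columns. Put
$$\bar\omega=\omega_2-\sigma^2,\qquad \bar b_k=\bar\omega\,\frac{j_{J+1}-j_k}{m-j_k},\qquad b_k=\bar b_k-\bar b_{k+1}.$$
Direct calculation gives
$$\frac{b_k(m-j_k)}{p_k}+\bar b_{k+1}=\bar\omega,\qquad \sum_{k=1}^Jb_k=\bar b_1=s_2+o(1). \tag{9}$$

**The prior.** Constants $T_1,\dots,T_{J+1}$ will be chosen in Lemma 3. Draw the following coefficients independently:

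- $\phi_k\sim\mathcal N(0,(b_k/p_k)I_{p_k})$, collected in a vector $\phi$;
- matrices $\Pi_k$ with $\mathcal N(0,T_k/n)$ entries;
- vectors $\pi_c,\pi_1$ with $\mathcal N(0,T_1/n)$ entries, and $\pi_2$ with $\mathcal N(0,T_{J+1}/n)$ entries.

Let $Z^{(k)},z_c,z_1,z_2$ be independent standard Gaussian arrays with $m$ rows, and let $\mu_0\sim\mathcal N(0,\sigma^2I_m)$ be independent of them. For $t\in\mathbb R^2$, set
$$\begin{gathered}X^{(0)}=Z^{(0)},\qquad X^{(k)}=Z^{(k)}+X_{<k}\Pi_k,\qquad x_c=z_c+X_{<1}\pi_c,\\ \mu_1=\sqrt{s_1}\,z_c,\qquad \mu_2=\sum_{k=1}^JZ^{(k)}\phi_k,\qquad y=\mu_0+\mu_1+\mu_2,\\ w_1=z_1+X_{<1}\pi_1+t_1\zeta/\sqrt n,\qquad w_2=z_2+X_{<J+1}\pi_2+t_2\mu_0/\sqrt n,\end{gathered}$$
where
$$\zeta=\mu_0-\theta\mu_1-\frac{\sigma^2-\theta s_1}{\|\phi\|^2}\,\mu_2,\qquad \theta=\frac{\sigma^2d_0}{\Lambda},\qquad \Lambda=\frac{d_2}{a_2}+(m-q)s_1 .$$
Given the coefficients, the rows are independent and identically distributed Gaussian vectors. Each entry of $\zeta$ is uncorrelated with the corresponding entry of $y$. The constraint therefore holds exactly for every $t$, and we have a prior on model (1).

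The covariates other than $w_1,w_2$ determine $\mu_1$ and $\mu_2$. Regressing $\mu_0$ on $z_i+t_i\mu_0/\sqrt n$, $i=1,2$, shows that
$$\sqrt n\,v^T\beta=\frac{\sigma^2(\sqrt{\kappa_1}\,t_1+\sqrt{\kappa_2}\,t_2)}{1+\sigma^2\|t\|^2/n}. \tag{10}$$

At $t=0$, the quantities $\sigma^2,s_1,\kappa_1,\kappa_2,v^T\beta^{(1)}$ equal their values at the centre. The second variance component is $\|\phi\|^2=s_2+o_{\mathbb P}(1)$. The map from innovations to covariates is block unitriangular with boundedly many blocks. By (F1), this map and its inverse have bounded norm with high probability. A fixed $t$ changes the joint covariance of a row by $O_{\mathbb P}(n^{-1/2})$ in norm.

Hence there is $C$, depending on $J$ and the $T_k$, such that for every fixed $t$ and $\delta$ the parameter lies in $\Theta_n(\delta,C)$ with high probability. In the setting of Theorem 2(b), the same holds for $\Theta_n^v(\delta,C)$.

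**Gaussian comparison.** Let $\mathcal X=(X_{<J+1},x_c)$ and $\mathcal D=(\mathcal X,Ly)$. Let $E_k$ project onto the orthogonal complement of the columns of $X_{<k}$, and put
$$F_k=\left(I+\tfrac{T_k}{n}X_{<k}X_{<k}^T\right)^{-1/2},\qquad Q_0=E_{J+1},\quad Q_1=I-E_1,\quad Q_2=E_1-E_{J+1}.$$
We write $M\approx M'$ if $\|M-M'\|\le C_0J^{-1/2}$ with high probability, for a constant $C_0$ not depending on $J$. Let $\mathbb P$ be the joint law of $(\mathcal X,\phi,\mu_0,\mu_1,\mu_2)$, which does not depend on $t$.

**Lemma 3.** *The $T_k$ can be chosen so that $\|F_k-E_k\|\le J^{-2}$ for all $k$ with high probability. There is then a law $\tilde{\mathbb P}$, with the same marginal for $(\mathcal X,\phi)$, such that $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$ is bounded in $n$ and the following holds. Under $\tilde{\mathbb P}$, given $\mathcal X$, the vectors $\mu_0,\mu_1,\mu_2$ are independent Gaussians with means $0$, $\bar z=\sqrt{s_1}F_1^2x_c$ and $0$, and covariances*
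$$\Gamma_0=\sigma^2I,\qquad \Gamma_1\approx s_1Q_1,\qquad \Gamma_2\approx s_2Q_1+\bar\omega Q_2 .$$

*Proof.* By (F1) and the triangular structure, $\lambda_{\min}(X_{<k}^TX_{<k})\ge c_kn$ with high probability, where $c_k>0$ does not depend on $T_k,\dots,T_{J+1}$. On this event $\|F_k-E_k\|\le(1+T_kc_k)^{-1/2}$. So the $T_k$ can be chosen successively.

Given $X_{<k}$, each column $x$ of $X^{(k)}$ is $\mathcal N(0,F_k^{-2})$. Given also $x$, its innovation is $\mathcal N(F_k^2x,I-F_k^2)$. Later columns depend on earlier innovations only through the observed columns. The innovations are therefore independent given $\mathcal X$, with these laws. The same applies to $z_c$, which gives the mean $\bar z$ and the covariance $\Gamma_1=s_1(I-F_1^2)$.

The matrix $\Xi_k=F_kX^{(k)}$ is standard Gaussian and independent of $X_{<k}$. Given $(\mathcal X,\phi)$, we may represent
$$\mu_2=\sum_{k=1}^J\left\{F_k\Xi_k\phi_k+(I-F_k^2)^{1/2}\upsilon_k\right\},$$
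with independent $\upsilon_k\sim\mathcal N(0,\|\phi_k\|^2I_m)$. Define $\tilde{\mathbb P}$ by taking $\upsilon_k\sim\mathcal N(0,b_kI_m)$ instead. By data processing and the bound $-\mathbb E\log(\chi_d^2/d)\le2/d$,
$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le\sum_k\frac m2\,\mathbb E\left[\frac{\|\phi_k\|^2}{b_k}-1-\log\frac{\|\phi_k\|^2}{b_k}\right]\le\sum_k\frac m{p_k}=O(J^2).$$
Under $\tilde{\mathbb P}$, given $\mathcal X$, the vector $\mu_2$ is centred Gaussian with covariance
$$\Gamma_2=\sum_{k=1}^J\left\{\frac{b_k}{p_k}F_k\Xi_k\Xi_k^TF_k+b_k(I-F_k^2)\right\}.$$

Since $b_k/p_k\le\bar\omega/(m-p)$, replacing every $F_k$ by $E_k$ changes $\Gamma_2$ by $O(1/J)$ with high probability. The columns of $E_k\Xi_k=E_kX^{(k)}$ span the range of $E_k-E_{k+1}$. By (F1), its squared singular values are $(m-j_k)\{1+O(J^{-1/2})\}$ with high probability. These ranges are mutually orthogonal, so the errors do not accumulate over $k$. Thus
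$$\Gamma_2\approx\bar b_1Q_1+\sum_{k=1}^J\left\{\frac{b_k(m-j_k)}{p_k}+\bar b_{k+1}\right\}(E_k-E_{k+1}),$$
and (9) finishes the proof. ∎

In the next two sections, $\Omega=\sum_k\omega_kQ_k$ and $\tilde\Omega=\Gamma_0+\Gamma_1+\Gamma_2$, and $H,\tilde H$ are formed from them as in Section 3.2. Both $\Omega$ and $\tilde\Omega$ dominate $\sigma^2I$, and $\tilde\Omega\approx\Omega$, so $\tilde H\approx H$. The projectors $Q_k$ have a rotation-invariant joint law and ranks $d_k+O(1)$. Lemma 2(i) therefore gives
$$\operatorname{Tr}(Q_kH)=d_ka_k+o_{\mathbb P}(n). \tag{11}$$

### A.6 Minimax Lower Bound (Proof of Theorem 1(b))

Add $n'=\lfloor\delta'n\rfloor$ test rows to the panel, which $\check\beta$ does not use. Apply Section A.5 with $t=0$ and panel size $N'=N+n'$, recomputing $\omega,\lambda,D$ accordingly. Then $X\beta=\mu_1+\mu_2$. Given $\mathcal X$, the columns $w_1,w_2$ are independent of the $\mu_i$, so we may adjoin them to $\mathcal D$ under both laws.

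Under $\tilde{\mathbb P}$, the conditional covariance of $y$ given $\mathcal D$ is
$$\tilde\Omega-\tilde\Omega\tilde H\tilde\Omega\approx\Omega-\Omega H\Omega .$$
The right side vanishes on the study rows. By (11) and (2), its trace is
$$\sum_kd_k\omega_k(1-\omega_ka_k)+o_{\mathbb P}(n)=n\lambda+o_{\mathbb P}(n).$$
Its $N'$ remaining diagonal entries are bounded and exchangeable. Their average over the test rows is therefore $n\lambda/N'+o_{\mathbb P}(1)=n/D+o_{\mathbb P}(1)$.

On the test rows, $\mu_0$ is independent of $(\mathcal D,\mu_1,\mu_2)$. So under $\tilde{\mathbb P}$, given $\mathcal D$, the test part of $\mu_1+\mu_2$ is Gaussian. Its covariance is bounded in norm with high probability, and its average variance is $\approx n/D-\sigma^2$. Since $X_{\rm test}\check\beta$ is a function of $\mathcal D$, (F3) and (F4) show that
$$\frac1{n'}\left\|X_{\rm test}\check\beta-(\mu_1+\mu_2)_{\rm test}\right\|^2\ge\frac nD-\sigma^2-C_0J^{-1/2}$$
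with high probability under $\tilde{\mathbb P}$. By (F5), the same is true under $\mathbb P$.

Under the prior, the left side equals $\|\check\beta-\beta\|_\Sigma^2$ times an independent $\chi^2_{n'}/n'$ variable. The limit of $n/D-\sigma^2$ is $R^*$ at panel ratio $\nu+\delta'$, and it is continuous in $\delta'\ge0$ by (2). Choose $\delta'$ small and then $J$ large. The prior gives $\Theta_n(\delta,C)$ probability tending to one, which proves the claim. ∎

### A.7 Efficiency Bound (Proof of Theorem 2(b))

**Reduction to a Gaussian shift.** The data are equivalent to $(\mathcal D,F_1w_1,F_{J+1}w_2)$. Given $(\mathcal X,\phi,\mu_0,\mu_1,\mu_2)$, the last two vectors are independent Gaussians with identity covariance. Their means are $t_1F_1\zeta/\sqrt n$ and $t_2F_{J+1}\mu_0/\sqrt n$.

Put $\theta'=(\sigma^2-\theta s_1)/s_2$, so that $\|\zeta-(\mu_0-\theta\mu_1-\theta'\mu_2)\|=o_{\mathbb P}(\sqrt n)$ under both laws. With $g=\tilde H(y-\bar z)$, define the $\mathcal D$-measurable vectors
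$$\bar\zeta=(\Gamma_0-\theta\Gamma_1-\theta'\Gamma_2)g-\theta\bar z,\qquad \bar\mu_0=\sigma^2g .$$
These are the conditional means of $\mu_0-\theta\mu_1-\theta'\mu_2$ and $\mu_0$ under $\tilde{\mathbb P}$. We claim that, for fixed $t$, replacing $(\zeta,\mu_0)$ by $(\bar\zeta,\bar\mu_0)$ in the two means changes the law of the data by $o(1)$ in total variation.

To prove the claim, let
$$U=n^{-1/2}\left(t_1F_1(\zeta-\bar\zeta),\ t_2F_{J+1}(\mu_0-\bar\mu_0)\right),$$
and let $U'$ be a conditionally independent copy given $\mathcal D$. Under $\tilde{\mathbb P}$, up to an error of norm $o_{\mathbb P}(1)$, $U$ is conditionally centred Gaussian, with covariance of norm $O(1/n)$ with high probability. Hence $\|U\|\le M$ with high probability for some constant $M$, and $U^TU'\to0$ in probability.

By the chain rule, the divergence between the two-copy versions of $\mathbb P$ and $\tilde{\mathbb P}$ is at most $2\,\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$. By (F5), both conclusions therefore hold under $\mathbb P$.

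Put $U_M=U\mathbf 1\{\|U\|\le M\}$. Given $\mathcal D$, the chi-squared divergence of the mixture of $\mathcal N(U_M,I)$ from $\mathcal N(0,I)$ is $\mathbb E[\exp(U_M^TU_M')\mid\mathcal D]-1$. The total variation distance in the claim is thus at most
$$\mathbb P(\|U\|>M)+\left\{\mathbb E\exp(U_M^TU_M')-1\right\}^{1/2}.$$
This tends to zero by bounded convergence.

**The information.** After the replacement, given $\mathcal D$, we have independent Gaussian shift experiments for $t_1$ and $t_2$. Their informations are $\mathcal I_1=\|F_1\bar\zeta\|^2/n$ and $\mathcal I_2=\|F_{J+1}\bar\mu_0\|^2/n$. The choice of $\theta$ gives $\sigma^2-\theta'\bar\omega=-\theta/a_2$, so by Lemma 3,
$$F_1(\Gamma_0-\theta\Gamma_1-\theta'\Gamma_2)\approx\sigma^2Q_0-(\theta/a_2)Q_2 .$$
Since $F_1x_c$ is standard Gaussian given $X_{<1}$, we also have $\|F_1\bar z\|^2/n\approx(m-q)s_1/n$. Under $\tilde{\mathbb P}$, $g\mid\mathcal X\sim\mathcal N(0,\tilde H)$. By (F3), (11) and then (F5), under both laws,
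$$\mathcal I_1\approx\frac{\sigma^4d_0a_0+\theta^2d_2/a_2+\theta^2(m-q)s_1}{n}=\frac{\sigma^4d_0^2}{n}\left(\frac{a_0}{d_0}+\frac1\Lambda\right),\qquad \mathcal I_2\approx\frac{\sigma^4d_0a_0}{n}.$$
Let $\mathcal I_1^*,\mathcal I_2^*$ be the limits of the right sides. Using $\Lambda+d_0/a_0=(m-q)/a_1$ and $\rho=a_1/a_0$, we obtain
$$\frac{\sigma^4}{\mathcal I_1^*}=\lim\frac n{a_0}\left(\frac1{d_0}-\frac{\rho}{m-q}\right),\qquad \frac{\sigma^4}{\mathcal I_2^*}=\lim\frac n{a_0d_0}.$$
Therefore $\sigma^4(\kappa_1/\mathcal I_1^*+\kappa_2/\mathcal I_2^*)=V^*$.

**Conclusion.** Draw $t\sim\mathcal N(0,\iota^{-1}I_2)$ independently, with $\iota>0$. By dominated convergence, the total variation claim holds for the joint law of $t$ and the data, and the parameter lies in $\Theta_n^v(\delta,C)$ with high probability. By (10) and the uniform continuity of $\ell$, we may replace $\sqrt n\,v^T\beta$ by $\sigma^2(\sqrt{\kappa_1}t_1+\sqrt{\kappa_2}t_2)$.

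In the Gaussian shift experiment, this target has a normal posterior with variance $\sigma^4\sum_i\kappa_i/(\mathcal I_i+\iota)$. By (F4), the lower limit of the minimax risk is at least
$$\mathbb E\,\ell\left(\left|\mathcal N\Big(0,\ \sum_{i=1}^2\frac{\sigma^4\kappa_i}{\mathcal I_i^*+C_0J^{-1/2}+\iota}\Big)\right|\right).$$
Let $\iota\to0$ and then $J\to\infty$. ∎

### A.8 Value of the Constraints (Proof of Corollary 1)

Part (a) follows by putting $m=n$ and $\lambda=0$. For the other parts, $\rho\le1$ and $\lambda\ge0$ give
$$V^*\ge\frac{\sigma^2\kappa_2}{1+\nu-\alpha}+\sigma^2\kappa_1\left(\frac1{1+\nu-\alpha}-\frac1{1+\nu-\gamma\alpha}\right). \tag{12}$$
If $\nu<\gamma\alpha$, then $0<1+\nu-\alpha<1-(1-\gamma)\alpha$. The bracket in (12) is positive and $\kappa_1+\kappa_2>0$, which proves (b).

For (c), equation (2) gives $d_0\sigma^2/(\sigma^2+\lambda)\ge n-p$, so $\lambda$ stays bounded as $s_2\to\infty$. Since $\omega_1,\omega_2\to\infty$, it follows that $a_1,a_2,\rho\to0$. Equation (2) then gives $d_0a_0/n\to(1-\alpha)/\sigma^2$. Substituting into $R^*$ and $V^*$ proves (c).

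For (d), additional panel rows can be ignored, so they cannot increase the minimax risk. Theorem 2(b) therefore gives a valid lower bound with any panel ratio $\nu'>\alpha-1$ in place of $\nu$. By (12), the corresponding $V^*$ tends to infinity as $\nu'\downarrow\alpha-1$. ∎
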